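\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Poisson}{Poisson}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wml}{\widehat w_{\rm ML}}
\newcommand{\wmix}{\widehat w_{\rm MIX}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks[3]

\begin{document}
\title{Sharp Sample Complexity for Sparse Signal Recovery\\ under Poisson Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Photon counts in explosives detection and visit counts in online marketing can be described by independent Poisson variables whose means are affine in a nonnegative $k$-sparse vector in $\mathbb R^p$. Motamedvaziri, Rohban and Saligrama introduced the Restricted Likelihood Perturbation (RLP) constant $\beta$ for this model. They stated that order $s\log^2 s/(\beta^2\epsilon^4)$ measurements give $\ell_2$ accuracy $\epsilon$ at amplitude $s$. We show that under RLP alone $(1+o(1))k\log(p/k)/(\beta\epsilon^2)$ measurements suffice for a mixture decoder, and that the leading constant cannot be lowered. We also give a bound with sharp constant for the $\ell_1$ constrained Maximum Likelihood (ML) decoder. For i.i.d.\ bounded designs with entry variance $\sigma^2$ and rates $\lambda_i$ of comparable size, we determine the asymptotic error of the ML decoder for each signal, at all sample sizes a constant factor above $2k\log(p/k)$. The decoder acts as a soft threshold. Its error is at most the root $\epsilon$ of $\sum_i\E[\sigma^2\epsilon^2/(\lambda_i+\sigma^2\epsilon^2)]=2k\log(p/k)$, with equality for strong signals.
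\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper asks exactly how many Poisson counts are needed to recover a sparse vector. The observations are independent, with
$$y_i\sim\Poisson(\lambda_{0,i}+a_i^\top w^*),\qquad i=1,\dots,n.$$
The backgrounds $\lambda_{0,i}$ and the sensing matrix $A=[a_1,\dots,a_n]^\top$ are known. The signal $w^*\in\mathbb R^p_+$ has at most $k$ nonzero entries and amplitude $s=\|w^*\|_1$.

Motamedvaziri, Rohban and Saligrama \cite{MRS} measured the curvature of the expected log-likelihood by the RLP constant $\beta$. Their main theorem states that the $\ell_1$ constrained ML decoder has error below $\epsilon$ with probability $1-\delta$ when
\begin{equation}\label{old}
n\ge \frac{C\,s\log^2(s)\log(2/\delta)}{\beta^2\epsilon^4}.
\end{equation}
It assumes bounded entries and backgrounds, and its range of admissible $\epsilon$ shrinks to zero with the smallest rate. We improve on this theorem in two directions.

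First, we find the sample complexity that RLP implies. For every design and every $\epsilon$, an explicit nonasymptotic bound with leading term $k\log(p/k)/(\beta\epsilon^2)$ holds (Theorem \ref{thmix}). It contains neither the amplitude, nor the smallest rate, nor the size of the entries. The decoder averages over all supports and is not efficient. For small $\epsilon$, the convex ML decoder achieves the same bound multiplied by a condition number (Theorem \ref{thml}). Both leading constants are optimal (Theorem \ref{thlow} and Corollary \ref{corsharp}).

Second, for random designs we replace bounds on the ML error by an asymptotic equality (Theorem \ref{thrand}). At accuracy $\epsilon$, a sensor of rate $\lambda$ is worth $\sigma^2\epsilon^2/(\lambda+\sigma^2\epsilon^2)$ of a noiseless measurement, and these fractions must add up to $2k\log(p/k)$. The result covers the compressive range $n\asymp k\log(p/k)$. It allows $k/p$ to vanish arbitrarily fast, and it allows the mean count per sensor to tend to zero.

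Section \ref{PS} sets up the problem and Section \ref{OA} states the results. Section \ref{SK} reduces the two principal theorems to five lemmas. Section \ref{AP} contains the remaining proofs in full.

\subsection{Related Work}
The closest work is the sequel \cite{RMS} to \cite{MRS}. For rates of order $s$ and a restricted eigenvalue (RE) constant $\gamma_k$, it states an ML error of order $\gamma_k^{-1}\sqrt{sk/n}$, together with a lower bound of order $\sqrt{sk/n}$. The upper bounds of both papers omit a factor depending on $p$, which is unavoidable; see the remark after Corollary \ref{corsharp}. Rates under flux constraints were obtained in \cite{Rag,JRW,LR}. For Bernoulli designs with $n\gg k\log p$, the weighted LASSO of \cite{Hunt} has squared error $O(sk\log p/n)$ over a range of amplitudes. These results do not identify sharp constants. The exponential link, studied in \cite{LC,LeR}, is a different model.

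Sharp results are known for additive Gaussian noise. The constant in $2k\log(p/k)$ was established for nearly isometric designs in \cite{SC,Bel,Guo}, and \cite{Bel} shows that the LASSO error is then dominated by shrinkage. We borrow from \cite{SC,Bel} the device of thresholding scores at $\sqrt{2\log(p/k)}$. For Gaussian designs, the noise sensitivity of $\ell_1$ methods is $D/(n-D)$, where $D$ is the noiseless threshold \cite{DMM,OTH}. Our formula takes this form when all rates are equal. The universality theorems of \cite{OT,HS} are designed for dimensions of comparable size. The sparse result of \cite{MP} concerns a regime in which the LASSO coincides with its oracle version. In our setting the noise depends on the design, and false positives have a first-order effect.

Our mixture decoder is a continuous-time form of the progressive mixture rule of Barron, Catoni and Yang \cite{YB,Cat}. The underlying Poisson identity appears in \cite{AW}. Passing to an intermediate point to obtain deviation bounds is related to \cite{HZC}. Shrinking a convex set toward the target is the volume argument of \cite{BK}. It was used in \cite{Com} to obtain optimal mixture estimation rates, up to constants, without bounded density ratios.

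\subsection{Applications}
Two applications from \cite{MRS} illustrate the results.

{\bf 1. Explosive Identification:} Explosives quench fluorophores, so $A$ has negative entries and some rates may be nearly zero. Theorem \ref{thmix} permits both.

{\bf 2. eMarketing:} Websites differ in their direct traffic $\lambda_{0,i}$. Theorem \ref{thrand} quantifies how much this background reduces the value of each observed site.

\section{Problem Setup}\label{PS}
\subsection{Notation}
Let $1\le k<p$ and $s>0$. We write:
\begin{itemize}
\item $\Theta_s=\{w\ge0:\one^\top w\le s\}$ and $\Gamma_k=\{w\ge0:\|w\|_0\le k\}$;
\item $\lambda_i(w)=\lambda_{0,i}+a_i^\top w$, assumed nonnegative on $\Theta_s$;
\item $\lambda_{\min}=\min_i\lambda_i(w^*)$ and $\Lambda=\max_i\lambda_{0,i}+s$;
\item $\tau=\sqrt{2\log(p/k)}$ and $D=k\tau^2=2k\log(p/k)$;
\item $\kl(\lambda,\lambda')=\lambda'-\lambda+\lambda\log(\lambda/\lambda')$ and $\psi(x)=x-\log(1+x)$.
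\end{itemize}
The set $S$ has size $k$ and contains the support of $w^*$. An unmarked norm is Euclidean, and $0\cdot\infty=0$. Asymptotic statements refer to sequences of problems in which every parameter not declared fixed may vary. The symbols $C,c,\lesssim,\asymp$ involve only constants determined by the fixed parameters.

\subsection{Problem Formulation}
The normalized negative log-likelihood and its mean are
$$Q(w)=\frac1n\sum_{i=1}^n\big[\lambda_i(w)-y_i\log\lambda_i(w)\big],\qquad \overline Q(w)=\E Q(w).$$
Thus $n[\overline Q(w)-\overline Q(w^*)]=\sum_i\kl(\lambda_i(w^*),\lambda_i(w))$. We seek the smallest $n$ for which $\Pr\{\|\widehat w-w^*\|\ge\epsilon\}$ is small.

\subsection{Regularized Maximum Likelihood and the Mixture Decoder}
The decoder of \cite{MRS} is any measurable choice of $\wml\in\argmin_{w\in\Theta_s}Q(w)$. Call $u$ \emph{feasible} if $w^*+u\in\Theta_s$. If $\|w^*\|_1=s$, every feasible $u$ satisfies
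\begin{equation}\label{cone}
u_{S^c}\ge0,\qquad \|u_{S^c}\|_1\le-\one^\top u_S\le\sqrt k\|u\|,\qquad\|u\|_1\le2\sqrt k\|u\|.
\end{equation}

The mixture decoder has a parameter $\eta\in(0,1)$. Give each counted event an independent uniform time in $[0,1]$, so that sensor $i$ produces a Poisson process of rate $\lambda_i(w^*)$. If $y_i(I)$ is its number of events in an interval $I$, put
$$L_I(w)=\prod_i\lambda_i(w)^{y_i(I)}e^{-|I|\lambda_i(w)}.$$
\begin{enumerate}
\item For each set $T$ of size $k$, let $\pi_T$ be the law on $\Theta^T=\{w\in\Theta_s:w_{T^c}=0\}$ with Lebesgue density proportional to $L_{[0,\eta]}^{1/2}$. Use the uniform law if this function vanishes identically. Let $\pi$ be the average of the $\pi_T$.
\item For $t>\eta$, let $w_t$ be the mean of the law proportional to $L_{(\eta,t)}(w)\pi(dw)$.
\item Put $\overline w=(1-\eta)^{-1}\int_\eta^1w_t\,dt$ and output $\wmix=\E[\overline w\mid y]$.
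\end{enumerate}
The last expectation is over the artificial times. Step 2 is almost surely well defined, since a rate that is positive at $w^*$ is positive on the relative interior of $\Theta^S$.

\section{Main Results}\label{OA}
We treat arbitrary deterministic matrices first, and then random ones.

\subsection{Restricted Likelihood Perturbation}
\begin{definition}[\cite{MRS}]
$RLP(\beta)$ holds at $w^*$ if $\overline Q(w)-\overline Q(w^*)\ge\beta\|w-w^*\|^2$ for all $w\in\Theta_s$, where $\beta>0$.
\end{definition}
The condition of \cite{MRS} requires this at every $w^*\in\Gamma_k\cap\Theta_s$. We need it only at the true signal.

\begin{theorem}\label{thmix}
Let $RLP(\beta)$ hold at $w^*\in\Gamma_k\cap\Theta_s$. For any $\epsilon>0$ and $\delta,\eta\in(0,1)$, if
\begin{equation}\label{new}
n\ge\frac{\log\binom pk+k\log(4/\eta)+(2+1/\eta)\log(1/\delta)}{(1-\eta)^2\,\beta\,\epsilon^2},
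\end{equation}
then $\Pr\{\|\wmix-w^*\|\ge\epsilon\}\le\delta$.
\end{theorem}

{\bf Remark:} Suppose that $p/k\to\infty$ and $\log(1/\delta)=o(D)$. Letting $\eta\to0$ slowly turns \eqref{new} into $n\ge(1+o(1))k\log(p/k)/(\beta\epsilon^2)$. Compared with \eqref{old}, the factor $(\beta\epsilon^2)^{-2}$ becomes $(\beta\epsilon^2)^{-1}$, and the amplitude acts only through $\beta$. $\square$

\medskip\noindent{\it Relationship to the Restricted Eigenvalue Condition:}
Suppose that $a_{ij}\in[0,1]$, that $\|w^*\|_1=s$, and that $\|Au\|^2\ge n\gamma_k\|u\|^2$ whenever $\|u_{S^c}\|_1\le\|u_S\|_1$. Since
\begin{equation}\label{klq}
\kl(\lambda,\lambda')\ge\frac{(\lambda-\lambda')^2}{2\max(\lambda,\lambda')},
\end{equation}
RLP holds with $\beta=\gamma_k/(2\Lambda)$. Hence $(2+o(1))\Lambda k\log(p/k)/(\gamma_k\epsilon^2)$ measurements suffice. The sample sizes in \cite{MRS,RMS} are quadratic in $1/\gamma_k$.

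\medskip
The next two theorems use an upper counterpart of $\beta$. For $a_{ij}\in[0,1]$ and a vector $w$ with positive rates, let
$$\overline\beta(w)=\min_{\mu_1,\dots,\mu_n\in[0,1]}\ \max_j\ \frac1{2n}\sum_{i=1}^n\frac{(a_{ij}-\mu_i)^2}{\lambda_i(w)}.$$

\begin{theorem}\label{thml}
Let $a_{ij}\in[0,1]$ and $p/k\to\infty$. Let $RLP(\beta)$ hold at $w^*\in\Gamma_k$, where $\|w^*\|_1=s$. Suppose that $\overline\beta(w^*)\lambda_{\min}$ is bounded away from zero and that $\epsilon\sqrt k=o(\lambda_{\min})$. If, for a fixed $\eta>0$,
\begin{equation}\label{mlbound}
n\ge(1+\eta)\,\frac{\overline\beta(w^*)}{\beta}\cdot\frac{k\log(p/k)}{\beta\epsilon^2},
\end{equation}
then $\Pr\{\|\wml-w^*\|\ge\epsilon\}\to0$.
\end{theorem}

\begin{theorem}\label{thlow}
Let $a_{ij}\in[0,1]$, $\gamma\in(0,1)$, $1\le l\le k$ and $N=\lfloor p/l\rfloor$. Let $w^0\in\Gamma_{k-l}$ have positive rates and satisfy $\|w^0\|_1+\epsilon\sqrt{l/(1-\gamma)}=s$. If
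$$n\le(1-\gamma)^2\,\frac{l\log N}{\overline\beta(w^0)\,\epsilon^2},$$
then for every decoder $\widehat w$ there is $w^*\in\Gamma_k$ with $\|w^*\|_1=s$ and $\Pr\{\|\widehat w-w^*\|\le\epsilon\}\le(2/\gamma)N^{-\gamma^2/8}$.
\end{theorem}

\begin{corollary}\label{corsharp}
For every $\kappa\in(0,1)$ there is a sequence of problems with $n=o(p)$ and $n\beta\epsilon^2=\kappa k\log(p/k)$ in which $RLP(\beta)$ holds throughout $\Gamma_k\cap\Theta_s$, but the worst-case success probability of every decoder tends to zero. For all signals of amplitude $s$, the hypotheses of Theorem \ref{thml} other than \eqref{mlbound} hold, and $\overline\beta(w^*)\le\beta/\kappa$. Thus the leading constants in \eqref{new} and \eqref{mlbound} are optimal.
\end{corollary}

{\bf Remark:} Some dependence on $p$ is necessary even when $k$ and $s$ are fixed. Take entries uniform on $[1/2,1]$, $k=2$ and $n=\lceil C\log p\rceil$. The argument for Corollary \ref{corsharp} gives RLP and RE constants bounded away from zero. For a small fixed $\epsilon$, Theorem \ref{thlow} shows that every decoder fails as $p\to\infty$, although $n\to\infty$. The dimension-free upper bounds of \cite{MRS,RMS} therefore cannot hold as written. $\square$

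\subsection{Random Design}
Fix a law on $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$, and fix $\eta,c_*\in(0,1)$. We assume:
\begin{itemize}
\item[(A1)] The entries of $A$ are i.i.d.\ with this law. The backgrounds and $w^*\in\Gamma_k$ are deterministic, and $\|w^*\|_1=s$.
\item[(A2)] $k\to\infty$, $p/k\to\infty$, $n\ge(1+\eta)D$ and $n\Lambda/D\to\infty$.
\item[(A3)] $\Pr\{\lambda_{\min}\ge c_*\Lambda\}\to1$.
\end{itemize}
Condition (A3) holds if all backgrounds are of order $\Lambda$. For backgrounds $O(s)$, including zero, it holds if the entries are bounded away from zero. By Hoeffding's inequality it also holds for such backgrounds if $\|w^*\|^2\log n=o(s^2)$.

Put $\lambda_i=\max\{\lambda_i(w^*),c_*\Lambda\}$, which with high probability is the true rate for every $i$. Define $\epsilon>0$ by
\begin{equation}\label{eps}
\sum_{i=1}^n\E\,\frac{\sigma^2\epsilon^2}{\lambda_i+\sigma^2\epsilon^2}=2k\log(p/k).
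\end{equation}
For $\theta,r>0$, let
$$m=\sum_j\min(w_j^*,\theta),\qquad q=\sigma^2\sum_j\min(w^*_j,\theta)^2,\qquad B=\sum_i\E\frac1{\lambda_i+r},$$
and consider the two scalar equations
\begin{equation}\label{fp}
rB=\frac{\tau^2m}\theta,\qquad\Big(\frac{\sigma\theta B}\tau\Big)^2=\sum_i\E\frac{\lambda_i+q}{(\lambda_i+r)^2}.
\end{equation}

\begin{theorem}\label{thrand}
Under (A1)--(A3), the system \eqref{fp} has a solution with $\theta\le\epsilon/\sqrt k$ and $r\le\sigma^2\epsilon^2$. For any such solution,
$$\big\|\wml-(w^*-\theta\one)_+\big\|=o_P(\epsilon).$$
In particular, $\|\wml-w^*\|\le(1+o_P(1))\epsilon$. If $w^*$ has $k$ entries of size at least $\epsilon/\sqrt k$, then
$$\|\wml-w^*\|/\epsilon\to1\quad\text{in probability.}$$
\end{theorem}

{\bf Remark:} For a common background $\lambda_0$, equation \eqref{eps} and Jensen's inequality give the sample complexity
$$n=\frac{2k\log(p/k)}{\E[\sigma^2\epsilon^2/(\lambda_1+\sigma^2\epsilon^2)]}\le(2+o(1))\,k\log(p/k)\Big(1+\frac{\lambda_0+\mu s}{\sigma^2\epsilon^2}\Big).$$
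The two sides agree asymptotically when $\|w^*\|=o(s)$. The random design bound of \cite{MRS} is of order at least $k^2\log p+k^2s^3\log^2(s)/\epsilon^4$. Positivity of the matrix costs nothing in the first term, which equals the Gaussian threshold. $\square$

\medskip\noindent{\it Impact of Unequal Rates:} When $n\gg D$, \eqref{eps} gives $\epsilon^2\sim\lambda_hD/(\sigma^2n)$, where $\lambda_h=n/\sum_i\E\lambda_i^{-1}$. The effective noise variance is thus the harmonic mean of the rates.

\noindent{\it Low Counts:} The last condition in (A2) concerns only the total count. It is equivalent to $\epsilon=o(\Lambda)$, and the zero estimate already has error at most $\Lambda$.

\section{Proof Sketch}\label{SK}
We deduce Theorems \ref{thmix} and \ref{thrand} from five lemmas. The lemmas and the other results are proved in Appendix A.

\subsection{Restricted Likelihood Perturbation}
Define
$$\mathcal Z=\int\frac{L_{(\eta,1]}(w)}{L_{(\eta,1]}(w^*)}\pi(dw),\qquad\Delta=(1-\eta)^2n\beta\|\overline w-w^*\|^2,\qquad\Phi=\log\binom pk+k\log\frac4\eta.$$
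The first lemma says that a large error forces $\mathcal Z$ to be small. The second says that $\mathcal Z$ is rarely small.

\begin{lemma}\label{lmart}
Under $RLP(\beta)$, $\E(\mathcal Ze^{\Delta})^\eta\le1$.
\end{lemma}
\begin{lemma}\label{lvol}
$\E\mathcal Z^{-1/2}\le e^{\Phi/2}$.
\end{lemma}

Let $1/\gamma=2+1/\eta$. H\"older's inequality gives
$$\E e^{\gamma\Delta}\le\big(\E(\mathcal Ze^\Delta)^\eta\big)^{\gamma/\eta}\big(\E\mathcal Z^{-1/2}\big)^{2\gamma}\le e^{\gamma\Phi}.$$
By Jensen's inequality this bound persists when $\overline w$ is replaced by $\wmix$. Markov's inequality then proves Theorem \ref{thmix}.

\subsection{Random Design}
By (A3) we may draw $y_i$ with mean $\lambda_i$, since this changes the model only on an event of vanishing probability. Put $\xi_i=y_i-\lambda_i$. Outside that event, $\wml-w^*$ minimizes over feasible $u$ the convex function
\begin{equation}\label{G}
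G(u)=\sum_i\Big[y_i\psi\Big(\frac{z_i}{\lambda_i}\Big)-\frac{\xi_iz_i}{\lambda_i}\Big],\qquad z=Au.
\end{equation}
Let $X$ have entries $x_{ij}=(a_{ij}-\mu)/\sigma$ and columns $x_j$, so that $Au=\mu(\one^\top u)\one+\sigma Xu$. The columns outside $S$ are independent of the $\sigma$-field $\mathcal F$ generated by $(X_S,y)$.

Section \ref{prelim} shows that \eqref{fp} has a solution. Given one, define
$$u^\circ=-\min(w^*,\theta\one),\qquad\zeta=\sigma Xu^\circ,\qquad h_i=\frac{\xi_i-\zeta_i}{\lambda_i+r},\qquad\nu=\frac{\sigma\theta B}\tau,\qquad t=\frac{\tau h}\nu.$$
The first equation in \eqref{fp} gives
\begin{equation}\label{zo}
z^\circ:=\zeta+rh=\zeta+\sigma mt,\qquad h_i=\frac{\xi_i-z_i^\circ}{\lambda_i}.
\end{equation}
We will show that the error is close to $u^\circ$. The mass $m$ removed from the support goes to many small false positives, whose combined effect on the fitted rates is $\sigma mt$.

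For $j\notin S$ let $Z_j=\langle t,x_j\rangle/\tau$. Put $M=\sqrt{\epsilon\Lambda}$. Let $\phi$ be the Huber function, equal to $z^2/2$ for $|z|\le M$ and to $M|z|-M^2/2$ otherwise. Define
$$F(z)=\sum_i\frac{\phi(z_i)-\xi_iz_i}{\lambda_i},\qquad\mathcal U=\{u\text{ feasible}:\|u\|\le2\epsilon,\ |\one^\top u|\le\epsilon\}.$$
For $u\in\mathcal U$, write $v=u_{S^c}$ and $d=Au-z^\circ$, and let
$$\mathcal R(u)=\sigma\nu\sum_{j\notin S}v_j(\tau-Z_j)_++\frac1{2\Lambda}\sum_i\min(d_i^2,\epsilon^2).$$

\begin{lemma}\label{llow}
Uniformly over $u\in\mathcal U$, $G(u)\ge F(z^\circ)+\mathcal R(u)-o_P(D)$.
\end{lemma}
\begin{lemma}\label{lup}
There is a random feasible $\widetilde u$ with $\one^\top\widetilde u=0$, $\|\widetilde u-u^\circ\|=o_P(\epsilon)$ and $G(\widetilde u)\le F(z^\circ)+o_P(D)$.
\end{lemma}
\begin{lemma}\label{lid}
If a random $u\in\mathcal U$ satisfies $\mathcal R(u)=o_P(D)$, then $\|u-u^\circ\|+|\one^\top u|=o_P(\epsilon)$.
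\end{lemma}

Since $\|u^\circ\|\le\epsilon$, we have $\widetilde u\in\mathcal U$ with probability tending to one. Move along the segment from $\widetilde u$ to the chosen minimizer of $G$, and let $u$ be the last point in $\mathcal U$. Convexity gives $G(u)\le G(\widetilde u)$, so $\mathcal R(u)=o_P(D)$ by Lemmas \ref{llow} and \ref{lup}. By Lemma \ref{lid}, both inequalities defining $\mathcal U$ are strict at $u$ with probability tending to one. In that case $u$ is the minimizer itself. As $w^*+u^\circ=(w^*-\theta\one)_+$, this proves the main assertion of Theorem \ref{thrand}.

If $w^*$ has $k$ entries of size at least $\epsilon/\sqrt k$, then $\theta=\epsilon/\sqrt k$ and $r=q=\sigma^2\epsilon^2$ solve \eqref{fp}. Then $\|u^\circ\|=\epsilon$, which gives the last assertion.

\section{Conclusions}
The RLP condition guarantees recovery from $(1+o(1))k\log(p/k)/(\beta\epsilon^2)$ measurements, and in general from no fewer. For i.i.d.\ designs, two scalar equations determine the error of the constrained ML decoder. Our ML results are asymptotic and exclude very small rates. The mixture decoder has neither limitation, but it enumerates supports.

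\section{Appendix A}\label{AP}
\subsection{Useful Bounds}
We use the following standard facts. Here $\varsigma_i$ are independent random signs.
\begin{itemize}
\item[(B1)] \emph{Symmetrization and contraction} \cite[Lemma 6.3, Theorem 4.12]{LT}. Let $\alpha_i$ be independent and centered, and let $f_i$ be $M$-Lipschitz with $f_i(0)=0$. Over any bounded set of vectors $z$, $\E\sup|\sum_i\alpha_if_i(z_i)|\le4M\,\E\sup|\sum_i\varsigma_i\alpha_iz_i|$.
\item[(B2)] An $n\times l$ matrix with independent, centered, uniformly bounded entries has operator norm at most $C(\sqrt n+\sqrt l+x)$ with probability at least $1-2e^{-x^2}$ \cite[Theorem 4.4.5]{Ver}.
\item[(B3)] For $n$ independent points and a class of sets of VC dimension $V$, all empirical frequencies are within $C\sqrt{V/n}+x$ of their means with probability at least $1-e^{-2nx^2}$. This is \cite[Theorem 8.3.23]{Ver} combined with the bounded differences inequality. The proofs do not use identical distribution.
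\item[(B4)] If $R$ has $n$ independent, isotropic, uniformly sub-Gaussian rows, then over any set of vectors $b$, $\E\sup\big|\|Rb\|-\sqrt n\|b\|\big|\le C\,\E\sup|\langle g,b\rangle|$, where $g$ is standard normal \cite[Theorem 9.1.1]{Ver}.
\item[(B5)] Sort the entries of $u$ by decreasing magnitude and cut them into blocks of size $l$. The Euclidean norms of the blocks after the first sum to at most $\|u\|_1/\sqrt l$.
\end{itemize}

\begin{lemma}\label{lwidth}
Let $\tau\to\infty$ and $\mathcal K=\{u\in\mathbb R^p:\|u\|\le\rho,\ \|u\|_1\le C\rho\sqrt k\}$. Let $Y_1,\dots,Y_p$ be random variables, possibly dependent.

(a) If $\E e^{xY_j}\le e^{x^2/2}$ for all $x$ and $j$, then $\E\sup_{\mathcal K}|\langle Y,u\rangle|\lesssim\rho\sqrt D$.

(b) If $\max_j\E e^{\tau Y_j}\le e^{(1+o(1))\tau^2/2}$, then $\sup_{\mathcal K}\sum_j|u_j|(Y_j-\tau)_+=o_P(\rho\sqrt D)$.
\end{lemma}
\begin{proof}
We use $x_+^2\le e^x$ and $pe^{-\tau^2/2}=k$. In (a) these give $\E\sum_j(|Y_j|-\tau)_+^2\le2k/\tau^2$. The claim follows from
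$$|\langle Y,u\rangle|\le\tau\|u\|_1+\|u\|\Big(\sum_j(|Y_j|-\tau)_+^2\Big)^{1/2}.$$
In (b), for each fixed $\delta>0$ they eventually give $\E\sum_j(Y_j-(1+\delta)\tau)_+^2\le k$. The supremum is then at most $C\delta\rho\sqrt D+O_P(\rho\sqrt k)$, and $k=o(D)$.
\end{proof}

\subsection{Proof of Lemma \ref{lmart}}
Write $\lambda_i^*=\lambda_i(w^*)$, and define $\mathcal Z_t$ like $\mathcal Z$ with the interval $(\eta,t]$. Between events, $\log\mathcal Z_t$ has derivative $-\sum_i(\lambda_i(w_t)-\lambda_i^*)$. At an event of sensor $i$, $\mathcal Z_t$ is multiplied by $\lambda_i(w_t)/\lambda_i^*$. Both facts use that $\lambda_i$ is affine. Put
$$\kl_\eta(\lambda,\lambda')=\eta^{-1}\big[\eta\lambda'+(1-\eta)\lambda-(\lambda')^\eta\lambda^{1-\eta}\big].$$
Then
\begin{equation}\label{sm}
\mathcal Z_t^\eta\exp\Big(\eta\int_\eta^t\sum_i\kl_\eta(\lambda_i^*,\lambda_i(w_x))\,dx\Big)
\end{equation}
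is the likelihood ratio process of the predictable intensities $\lambda_i(w_t)^\eta(\lambda_i^*)^{1-\eta}$ against $\lambda_i^*$. Sensors with $\lambda_i^*=0$ contribute a factor of one. This process is a nonnegative local martingale \cite[Chapter VI]{Bre}, so its mean at $t=1$ is at most one.

Let $\kappa=\eta/2$. We claim that
\begin{equation}\label{renyi}
\kl_\eta(\lambda,\lambda')\ge\frac{1-\eta}{(1-\kappa)^2}\kl\big(\lambda,\kappa\lambda+(1-\kappa)\lambda'\big).
\end{equation}
The case $\lambda=0$ is immediate. Otherwise take $\lambda=1$ and $\lambda'=x$ by homogeneity. Both sides and their first derivatives vanish at $x=1$. Their second derivatives are $(1-\eta)x^{\eta-2}$ and $(1-\eta)(\kappa+(1-\kappa)x)^{-2}$. The first is larger because $\kappa+(1-\kappa)x\ge x^{1-\kappa}$. This proves \eqref{renyi}.

Applying RLP at $\kappa w^*+(1-\kappa)w_t\in\Theta_s$ now gives
$$\sum_i\kl_\eta(\lambda_i^*,\lambda_i(w_t))\ge(1-\eta)n\beta\|w_t-w^*\|^2.$$
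By convexity, the integral in \eqref{sm} at $t=1$ is at least $\Delta$. $\square$

\subsection{Proof of Lemma \ref{lvol}}
Let $R_0(w)$ and $R_1(w)$ be the likelihood ratios of $w$ against $w^*$ on $[0,\eta]$ and $(\eta,1]$. They are independent. With integrals over $\Theta^S$, put
$$U=\int R_0^{1/2}R_1\,dw,\qquad V=\int R_0^{1/2}\,dw,\qquad H(w)=\frac12\sum_i\Big(\sqrt{\lambda_i(w)}-\sqrt{\lambda_i^*}\Big)^2.$$
Then $\mathcal Z\ge\binom pk^{-1}U/V$. The Poisson generating function gives $\E V=V_0:=\int e^{-\eta H}dw$.

Let $b=\eta/4$ and $w'=w^*+b(w-w^*)$. Since $\lambda_i(w')\ge b(\lambda_i(w)+\lambda_i^*)$,
$$\chi:=\sum_i\frac{(\lambda_i(w')-\lambda_i^*)^2}{\lambda_i(w')}\le b\sum_i\frac{(\lambda_i(w)-\lambda_i^*)^2}{\lambda_i(w)+\lambda_i^*}\le\eta H(w),$$
where $0/0=0$. The generating function also gives $\E R_0(w')^{-1}=e^{\eta\chi}$ and $\E R_1(w')^{-1}=e^{(1-\eta)\chi}$. Hence
\begin{equation}\label{neg}
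\E\big[R_0(w')^{-1/2}R_1(w')^{-1}\big]\le e^{\eta H(w)}.
\end{equation}
The map $w\mapsto w'$ sends $\Theta^S$ into itself with Jacobian $b^k$. In terms of the probability measure $\varrho(dw)=e^{-\eta H}dw/V_0$,
$$U\ge b^kV_0\int e^{\eta H(w)}R_0(w')^{1/2}R_1(w')\,\varrho(dw).$$
Jensen's inequality for $x\mapsto1/x$ and \eqref{neg} yield $\E U^{-1}\le b^{-k}/V_0$. By Cauchy--Schwarz, $\E(V/U)^{1/2}\le b^{-k/2}$. $\square$

\subsection{Proof of Theorem \ref{thml}}
Here $\lambda_i=\lambda_i(w^*)$, $\alpha_i=(y_i-\lambda_i)/\lambda_i$ and $\overline\beta=\overline\beta(w^*)$, with minimizing centers $\mu_i$. Put $V^2=2n\overline\beta$. By hypothesis, $\E\|\alpha\|^2\le n/\lambda_{\min}\lesssim V^2$.

Suppose that the error is at least $\epsilon$. By convexity, $Q$ is nonincreasing along the segment from $w^*$ to $\wml$. Differentiate at the point $w^*+u$ of this segment with $\|u\|=\epsilon$. With $z=Au$ and $f_i(x)=x^2/(\lambda_i+x)$, we obtain
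\begin{equation}\label{foc}
\sum_if_i(z_i)\le\langle\alpha,z\rangle-\sum_i\alpha_if_i(z_i).
\end{equation}
By \eqref{cone}, $|z_i|\le2\epsilon\sqrt k=o(\lambda_{\min})$. On this range $f_i(x)=(2+o(1))\kl(\lambda_i,\lambda_i+x)$, so the left side is at least $(2-o(1))n\beta\epsilon^2$. On the same range $f_i$ is $o(1)$-Lipschitz. Apply (B1), and then Lemma \ref{lwidth}(a) conditionally on $y$ to $\sum_i\varsigma_i\alpha_ia_{ij}/\|\alpha\|$. This shows that the last sum in \eqref{foc} is $o_P(V\epsilon\sqrt D)$, uniformly in $u$.

Next, write
$$\langle\alpha,z\rangle=V\langle Y,u\rangle+(\one^\top u)\sum_i\alpha_i\mu_i,\qquad Y_j=V^{-1}\sum_i\alpha_i(a_{ij}-\mu_i).$$
Each $Y_j$ is centered with variance at most one. The second term and $V\langle Y_S,u_S\rangle$ are therefore $O_P(V\epsilon\sqrt k)$.

Apply RLP infinitesimally in a direction $e_l-e_j$ with $w_j^*>0$ and $l\ne j$. This gives $\beta\le2\overline\beta$, so \eqref{mlbound} implies $\tau/V\le2\epsilon/\sqrt k=o(\lambda_{\min})$. The numbers $c_i=\tau(a_{ij}-\mu_i)/(V\lambda_i)$ thus tend to zero uniformly, and
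$$\log\E e^{\tau Y_j}=\sum_i\lambda_i(e^{c_i}-1-c_i)\le(1+o(1))\tau^2/2.$$
Lemma \ref{lwidth}(b) and \eqref{cone} give $\langle Y_{S^c},u_{S^c}\rangle\le(1+o_P(1))\epsilon\sqrt D$. Hence \eqref{foc} implies $2n\beta\epsilon^2\le(1+o_P(1))V\epsilon\sqrt D$, that is,
$$n\beta^2\epsilon^2\le(1+o_P(1))\overline\beta\,k\log(p/k).$$
By \eqref{mlbound}, this has probability tending to zero. $\square$

\subsection{Proof of Theorem \ref{thlow} and Corollary \ref{corsharp}}
We combine the usual block prior, as in \cite{SC}, with Arimoto's strong converse argument \cite{Ari}. Choose $l$ disjoint blocks of $N$ coordinates, and select one coordinate uniformly and independently in each. Let $u$ be the indicator of the selection. Put $b=\epsilon/\sqrt{(1-\gamma)l}$ and $w^*=w^0+bu$.

Consider one block and reveal the selections in the others. The $N$ remaining hypotheses have rates $\lambda_i'+ba_{ij}$, with $\lambda_i'\ge\lambda_i(w^0)$. Let $L_j$ be their likelihood ratios against the rates $\lambda_i'+b\mu_i$, where the $\mu_i$ attain $\overline\beta(w^0)$. For $\alpha=\gamma/2$, Taylor's theorem gives
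$$x^{1+\alpha}x_0^{-\alpha}-(1+\alpha)x+\alpha x_0\le\alpha(1+\alpha)\frac{(x-x_0)^2}{2\min(x,x_0)}.$$
Summing over sensors, with $\E_0$ denoting the reference law,
$$\log\E_0L_j^{1+\alpha}\le\alpha(1+\alpha)n\overline\beta(w^0)b^2\le\alpha(1+\alpha)(1-\gamma)\log N.$$
Any guess of the selected coordinate is therefore correct with probability at most
$$N^{-1}\E_0\max_jL_j\le N^{-1}\Big(\sum_j\E_0L_j^{1+\alpha}\Big)^{1/(1+\alpha)}\le N^{-\alpha(\gamma-\alpha)}=N^{-\gamma^2/4}.$$
The bound also holds without the revealed information. Within a block, the squared posterior probabilities sum to at most the largest one. Hence $\E\|\E[u\mid y]\|^2\le lN^{-\gamma^2/4}$.

Let $\widehat u$ be the projection of $(\widehat w-w^0)/b$ onto $\{x\ge0:\|x\|^2\le l\}$. Success implies $\|\widehat u-u\|^2\le(1-\gamma)l$, and hence $\langle\widehat u,u\rangle\ge\gamma l/2$. By Cauchy--Schwarz, $\E\langle\widehat u,u\rangle\le lN^{-\gamma^2/8}$. Markov's inequality bounds the average success probability and proves Theorem \ref{thlow}.

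For the corollary, fix $a\in(\kappa,1)$. Take i.i.d.\ entries uniform on $[a,1]$, zero background, $p=k^3$, $n=k^2$ and $s=k\to\infty$. For $w^*\in\Gamma_k$ and $w\ge0$, the difference $u=w-w^*$ satisfies $\|u\|_1\le|\one^\top u|+2\sqrt k\|u\|$. Apply (B4) and Lemma \ref{lwidth}(a) to the matrix $[\one,X]$ and the normalized vectors $(\mu\one^\top u,\sigma u)$. This gives $\|Au\|^2\ge(1-o_P(1))n\sigma^2\|u\|^2$ uniformly. Hoeffding's inequality gives $\max_jn^{-1}\sum_i(a_{ij}-\mu)^2\to\sigma^2$ in probability.

By \eqref{klq}, we can therefore select matrices for which
$$\beta=(1-o(1))\frac{\sigma^2}{2s},\qquad\overline\beta(w)\le(1+o(1))\frac{\sigma^2}{2a\|w\|_1}.$$
Define $\epsilon$ by $n\beta\epsilon^2=\kappa k\log(p/k)$, so that $\epsilon\sqrt k=o(s)$. Theorem \ref{thlow} applies with $l=k-1$, $w^0$ a multiple of $e_1$, and a fixed $\gamma$ with $(1-\gamma)^2>\kappa/a$. The remaining assertions follow from $\lambda_{\min}\ge as$ and $\overline\beta(w^*)\ge\beta/2$. $\square$

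\subsection{Preliminary Estimates for Theorem \ref{thrand}}\label{prelim}
{\it Existence of a solution.} The function $r\mapsto rB$ increases strictly from $0$ to $n$, and $0<m/\theta\le k$. So the first equation in \eqref{fp} defines a continuous function $r(\theta)\in(0,\sigma^2\epsilon^2]$. Put $\chi=\sigma^2\theta^2B/\tau^2$. The left side of the second equation is $\chi B$, and $q\le\sigma^2\theta m=\chi r$.

As $\theta\to0$, this left side tends to zero while the right side stays bounded away from zero. At $\theta=\epsilon/\sqrt k$ we have $\chi\ge1$, by \eqref{eps} and the monotonicity of $B$ in $r$. Then $\lambda_i+q\le\chi(\lambda_i+r)$, so the right side is at most $\chi B$. The intermediate value theorem gives a solution.

{\it Scales and moments.} From $c_*\Lambda\le\lambda_i\le\Lambda$, (A2), \eqref{eps} and \eqref{fp},
\begin{equation}\label{scales}
n\epsilon^2\asymp\Lambda D,\quad\epsilon^2\lesssim\Lambda,\quad\epsilon\ll M\ll\Lambda,\quad B\asymp\nu^2\asymp\frac n\Lambda,\quad m\le\min(\epsilon\sqrt k,\Lambda).
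\end{equation}
We use these relations throughout. Since $\E\zeta_i^4\lesssim\epsilon^4$, $\E\xi_i^4\lesssim\Lambda+\Lambda^2$ and eventually $\min(n,n\Lambda)\ge D$,
\begin{equation}\label{mom}
\E t_i^4\lesssim\frac{\tau^4}{n^2}\Big(1+\frac1\Lambda\Big)\lesssim\frac{\tau^2}{kn}\le\frac1{k^2},\qquad\E\big[(\Lambda+y_i)(z_i^\circ)^4\big]\lesssim\Lambda\epsilon^4.
\end{equation}
The second bound uses \eqref{zo} and the identity $\E[y_if(y_i)\mid A]=\lambda_i\E[f(y_i+1)\mid A]$. One extra count changes $z_i^\circ$ by $r/(\lambda_i+r)\lesssim\epsilon$.

{\it Decoupling the rates.} Let $J\subset S$ index the $\lceil\sqrt k\rceil$ largest entries of $w^*$. Then $\|w^*_{J^c}\|^2\le s^2/|J|=o(\Lambda^2)$ and $\|u_J^\circ\|=o(\epsilon)$. Let $W_i=1/(\lambda_i+r)$, and obtain $W_i'$ from it by replacing $a_{ij}$ with $\mu$ for all $j\notin J$. Put $\zeta_i'=\sigma\sum_{j\notin J}x_{ij}u_j^\circ$, which is independent of $W_i'$.

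Uniformly in $i$, we have $W_i-W_i'=o(1/\Lambda)$ and $\zeta_i-\zeta_i'=o(\epsilon)$ in $L^4$. Hence $\zeta_iW_i-\zeta_i'W_i'=o(\epsilon/\Lambda)$ in $L^2$. It follows that $\E\zeta_i^2W_i^2=q\E W_i^2+o(1/\Lambda)$, so the second equation in \eqref{fp} gives $\E\|h\|^2=(1+o(1))\nu^2$. Together with \eqref{mom} and Chebyshev's inequality, this yields
\begin{equation}\label{tn}
\|t\|=(1+o_P(1))\tau,\qquad\|t\|_4^2=o_P(\tau).
\end{equation}
The variables $1$ and $x_{ij}$, $j\in S$, are orthonormal. By Bessel's inequality, the vector $\E[\zeta_iW_i(1,x_{iS})]$ is within $o(\epsilon/\Lambda)$ of $(0,\sigma u_S^\circ\E W_i)$. The total variance of $\sum_ih_i(1,x_{iS})$ is $O(kn/\Lambda)=o((D/\epsilon)^2)$. Therefore
\begin{equation}\label{grad}
|\one^\top h|+\|X_S^\top h+\sigma Bu_S^\circ\|=o_P(D/\epsilon).
\end{equation}

{\it Tilted columns.} For $a\in\mathbb R^n$ let $K(a)=\sum_i\log\E e^{a_ix_{11}}$. Given $\mathcal F$ and $\rho\in(0,1]$, let $P_\rho$ have density $\exp(\rho\langle t,x\rangle-K(\rho t))$ with respect to the law of a column outside $S$. Let $g_\rho$ be its mean. Its coordinates are independent and uniformly bounded, so its covariance is at most $CI$.

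The scalar cumulant function of $x_{11}$ has bounded second and third derivatives. Also $\sum_i|t_i|^3\le\|t\|\|t\|_4^2$. Taylor's theorem and \eqref{tn} give
\begin{equation}\label{tilt}
K(\rho t)=\rho^2\tau^2/2+o_P(\tau^2),\qquad\|g_\rho-\rho t\|=o_P(\tau),\qquad|g_{\rho,i}|\le C|t_i|.
\end{equation}
When conditioning on $\mathcal F$, we restrict to an event of probability tending to one on which \eqref{tn} and \eqref{tilt} hold with deterministic $o(\cdot)$ terms.

Finally, apply (B2) to all sets of $k$ columns and then use (B5). With probability tending to one,
\begin{equation}\label{upper}
\|Xu\|\le C\sqrt n\,\big(\|u\|+\|u\|_1/\sqrt k\big)\quad\text{for all }u.
\end{equation}
In particular, $\|Au\|\lesssim\epsilon\sqrt n$ on $\mathcal U$.

\subsection{Proof of Lemma \ref{llow}}
Apply (B1) conditionally on $A$, with $\alpha_i=\xi_i/\lambda_i^2$ and $f_i=\phi$. Expand $Au=\mu(\one^\top u)\one+\sigma Xu$ and apply Lemma \ref{lwidth}(a) to the random signs. Since $\E\|\alpha\|^2\lesssim n/\Lambda^3$,
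\begin{equation}\label{contr}
\E\sup_{u\in\mathcal U}\Big|\sum_i\frac{\xi_i\phi(z_i)}{\lambda_i^2}\Big|\lesssim M\epsilon\sqrt{\frac{Dn}{\Lambda^3}}\asymp\frac M\Lambda D=o(D).
\end{equation}
Comparison of second derivatives gives $\lambda_i^2\psi(x/\lambda_i)\ge(1-o(1))\phi(x)$ for all $x\ge-\lambda_i$. By \eqref{upper}, $\sum_i\phi(z_i)/\lambda_i=O_P(D)$ uniformly on $\mathcal U$. Hence $G(u)\ge F(Au)-o_P(D)$.

Now expand $F$ at $z^\circ$. By \eqref{zo}, its $i$th partial derivative differs from $-h_i$ by at most $(|z_i^\circ|-M)_+/\lambda_i$. By \eqref{mom}, these differences have Euclidean norm $o_P(\epsilon\sqrt n/\Lambda)$, while $\|d\|=O_P(\epsilon\sqrt n)$. The remainder in each coordinate is nonnegative. It is at least $\min(d_i^2,\epsilon^2)/(2\Lambda)$ when $|z_i^\circ|\le M-\epsilon$, which holds for all but $o_P(n)$ indices. Thus
$$G(u)\ge F(z^\circ)-\langle h,d\rangle+\frac1{2\Lambda}\sum_i\min(d_i^2,\epsilon^2)-o_P(D).$$

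It remains to bound the linear term. We have $\langle h,x_j\rangle=\nu Z_j$, $\sigma\nu\tau=\sigma^2B\theta$ and $\E[e^{\tau Z_j}\mid\mathcal F]=e^{K(t)}$. Using \eqref{grad}, \eqref{tilt}, Lemma \ref{lwidth}(b) and then \eqref{cone},
\begin{align*}
-\langle h,Au\rangle&=\sigma^2B\big(\langle u^\circ,u\rangle-\theta\|v\|_1\big)+\sigma\nu\sum_{j\notin S}v_j(\tau-Z_j)_++o_P(D)\\
&\ge\sigma^2B\sum_{j\in S}(\theta+u_j^\circ)u_j+\sigma\nu\sum_{j\notin S}v_j(\tau-Z_j)_+-o_P(D).
\end{align*}
Each coefficient $\theta+u_j^\circ$ is nonnegative, and when it is positive we have $u_j\ge-w_j^*=u_j^\circ$. The first sum is therefore at least $\|u^\circ\|^2-\theta m$. On the other hand, \eqref{zo}, \eqref{tn} and \eqref{grad} give
$$-\langle h,z^\circ\rangle=\sigma^2B(\|u^\circ\|^2-\theta m)+o_P(D).$$
Subtracting proves the lemma. $\square$

\subsection{Proof of Lemma \ref{lup}}
We spread the mass $m$ over columns that are correlated with $t$. This is a one-direction version, with sharp constant, of the fact that random polytopes contain large balls \cite{LPRT}.

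Fix $\delta\in(0,1/2)$, put $\rho=1-\delta$, and condition on $\mathcal F$. For $j\notin S$ let
$$\omega_j=e^{\rho\tau Z_j-K(\rho t)}\,1\{Z_j\le\tau\},\qquad\Omega=\sum_{j\notin S}\omega_j,\qquad\widetilde v_j=\frac{m\omega_j}\Omega,$$
and let $\widetilde v_S=0$. Under $P_\rho$, the score $Z_j$ has mean $(\rho+o(1))\tau$ and bounded variance. Hence $\E[\omega_j\mid\mathcal F]\to1$. By \eqref{tilt},
$$\omega_j\le e^{(1-\delta^2+o(1))\tau^2/2}=o(p/k).$$
Chebyshev's inequality gives $\Omega/p\to1$ in probability, and so $\|\widetilde v\|^2\le m^2\max_j\omega_j/\Omega=o_P(\epsilon^2)$.

Set $\widetilde u=\rho(u^\circ+\widetilde v)$, or $\widetilde u=0$ if $\Omega=0$. This vector is feasible, has sum zero, and is within $(\delta+o_P(1))\epsilon$ of $u^\circ$.

Let $g'$ be the mean of a column under $P_\rho$ conditioned on $Z_j\le\tau$. The covariance bound and Cauchy--Schwarz give $\|g'-g_\rho\|=O(1)$. We can write
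$$z=A\widetilde u=\rho(z^\circ+b+f),\qquad b=\sigma m(g'-t),\qquad f=\frac{\sigma m}\Omega\sum_{j\notin S}\omega_j(x_j-g').$$
Given $\mathcal F$, the summands in $f$ are independent and centered. For any $\mathcal F$-measurable vector $a$, the bounds on $\omega_j$ and on the covariance give
$$\E\Big[\Big\langle a,\sum_j\omega_j(x_j-g')\Big\rangle^2\,\Big|\,\mathcal F\Big]\le o(p^2/k)\|a\|^2.$$
Apply this to the coordinate vectors and to $\alpha=(\xi_i/\lambda_i)_i$, whose norm is $O_P(\sqrt{n/\Lambda})$. We obtain
$$\sum_i(\Lambda+y_i)f_i^2=o_P(n\Lambda\epsilon^2),\qquad\langle\alpha,f\rangle=o_P(D).$$

For $b$, \eqref{tn} and \eqref{tilt} give $\|b\|\le(\delta+o_P(1))\epsilon\sqrt D$ and $\|b\|_4^2\lesssim m^2(1+\|t\|_4^2)=o_P(\Lambda\epsilon\sqrt D)$. As $\|\xi\|=O_P(\sqrt{n\Lambda})$,
$$\sum_i(\Lambda+y_i)b_i^2\le2\Lambda\|b\|^2+\|\xi\|\,\|b\|_4^2\le(2\delta^2+o_P(1))n\Lambda\epsilon^2.$$
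Also
$$\langle\alpha,z^\circ\rangle=\sum_i\frac{\xi_i\zeta_i}{\lambda_i+r}+\sum_i\frac{r\xi_i^2}{\lambda_i(\lambda_i+r)}=O_P(D),$$
because the first sum is centered with variance $O(D)$ and the second is nonnegative with mean $rB\le D$.

Combine these bounds with \eqref{mom}. For $d=z-z^\circ=-\delta z^\circ+\rho(b+f)$ we get
\begin{equation}\label{dsmall}
\sum_i(\Lambda+y_i)d_i^2\le(\delta^2O_P(1)+o_P(1))n\Lambda\epsilon^2,\qquad|\langle\alpha,d\rangle|\le(\delta O_P(1)+o_P(1))D,
\end{equation}
where the $O_P(1)$ terms do not depend on $\delta$.

Because of the factor $\rho$, we have $z_i/\lambda_i\ge-1+\delta$. Use Taylor's theorem when $|z_i|\le M$ and $\psi(x)\le x^2/(1+x)$ otherwise. This gives
$$\lambda_i^2\psi(z_i/\lambda_i)\le(1+o(1))\phi(z_i)+\delta^{-1}z_i^21\{|z_i|>M\}.$$
Moreover,
$$z_i^21\{|z_i|>M\}\le4d_i^2+\frac{16(z_i^\circ)^4}{M^2},\qquad\phi(z_i)\le\phi(z_i^\circ)+|z_i^\circ d_i|+\frac{d_i^2}2.$$
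Substitute into \eqref{G}, and apply \eqref{contr}, \eqref{mom} and \eqref{dsmall}. The result is $G(\widetilde u)\le F(z^\circ)+(\delta O_P(1)+o_P(1))D$. This holds for every fixed $\delta$, so letting $\delta\to0$ sufficiently slowly proves the lemma. $\square$

\subsection{Proof of Lemma \ref{lid}}
A union bound over all supports is too costly when $n$ is close to $D$. We instead apply the small-ball method \cite{KM} under the tilted law. The change of measure cancels the cost of choosing the columns with high scores.

Fix a large integer $L$ and a small $\delta\in(0,1/3)$. Put $g=g_1$ and $T=\{j\notin S:Z_j\ge(1-\delta)\tau\}$. For disjoint $T_1,T_2\subset S^c$ with $|T_1|\le Lk$ and $|T_2|\le\delta k$, let
$$R=\big[\one,\ X_S-t\one^\top,\ X_{T_1}-g\one^\top,\ X_{T_2}\big].$$
Call the pair $(T_1,T_2)$ \emph{good} if $\|X_{T_1}-g\one^\top\|_{\rm op}\le C_0\sqrt n$ and
\begin{equation}\label{sb}
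\#\{i:|(Rb)_i|\ge c_0\|b\|\}\ge c_0n\quad\text{for every }b.
\end{equation}
The constants $c_0,C_0,c_1$ will not depend on $L$ or $\delta$.

{\it Step 1: a fixed pair.} Let $\Pr^{T_1}$ be the law under which, given $\mathcal F$, the columns in $T_1$ are drawn independently from $P_1$ and the other columns keep their law. The rows of $R$ are then independent, because $t_i$ and $g_i$ depend only on $(x_{iS},y_i)$. By \eqref{mom} and $|\one^\top b_S|\le\sqrt k\|b\|$, we have $\E^{T_1}(Rb)_i^4\lesssim\|b\|^4$.

We claim that $\E^{T_1}(Rb)_i^2\gtrsim\|b\|^2$. Given $\mathcal F$, the last two blocks are centered. Since $t_i\to0$ in probability uniformly in $i$, they contribute at least $c(\|b_{T_1}\|^2+\|b_{T_2}\|^2)$. The first two blocks give
$$Y=b_0+x_{iS}^\top b_S-ah_i,\qquad a=\tau\one^\top b_S/\nu.$$
Given $x_{iS}$, the variance of $Y$ is $a^2\lambda_iW_i^2\gtrsim a^2/\Lambda$, and its mean is $b_0+x_{iS}^\top b_S+a\zeta_iW_i$. Now $\E(a\zeta_iW_i)^2\lesssim a^2/\Lambda\lesssim\E Y^2$. Therefore $b_0^2+\|b_S\|^2\lesssim\E Y^2$, which proves the claim.

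The Paley--Zygmund inequality gives $\Pr^{T_1}\{|(Rb)_i|\ge c_0\|b\|\}\ge2c_0$ for some $c_0>0$. These events are unions of two half-spaces, a class of VC dimension $O(Lk)=o(n)$. Apply (B3), and apply (B2) conditionally on $\mathcal F$. For large $n$, the pair fails to be good with $\Pr^{T_1}$-probability at most $e^{-c_1n}$.

{\it Step 2: all pairs with $T_1\subset T$.} The event $K(t)\le(1+\delta)\tau^2/2$ has probability tending to one. On this event, $T_1\subset T$ implies
$$\frac{d\Pr}{d\Pr^{T_1}}=\prod_{j\in T_1}e^{K(t)-\tau Z_j}\le(k/p)^{(1-3\delta)|T_1|}.$$
Since $\sum_l\binom pl(k/p)^l\le e^k$, these bounds sum over $T_1$ to at most $e^{k+3\delta LD/2}$. The same inequality bounds the number of sets $T_2$ by $e^{k+\delta D/2}$. So the probability that some pair with $T_1\subset T$ is not good is at most
$$o(1)+\exp(2k+2\delta LD-c_1n).$$
Choose $\delta\le c_1/(4L)$. The bound tends to zero because $D\le n$ and $k=o(n)$.

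{\it Step 3: decomposing the error.} The hypothesis $\mathcal R(u)=o_P(D)$ and \eqref{scales} give
$$\|v_{T^c}\|_1=o_P(\epsilon\sqrt k),\qquad\sum_i\min(d_i^2,\epsilon^2)=o_P(n\epsilon^2).$$
Let $T_1$ index the $Lk$ largest entries of $v$ in $T$, and let $T_2$ index the $\lfloor\delta k\rfloor$ largest in $S^c\setminus T$. Take all indices if there are fewer. Let $v'$ and $v''$ be the remaining parts of $v$ inside and outside $T$.

By (B5) and \eqref{upper}, $\|v''\|=o_P(\epsilon)$ and $\|Xv''\|=o_P(\epsilon\sqrt n)$. By (B5) and the operator norm bound for good pairs, applied to each block of $v'$,
$$\|v'\|\le2\epsilon/\sqrt L,\qquad\|(X-g\one^\top)v'\|\le2C_0\epsilon\sqrt{n/L}.$$
Since $|\one^\top u|\le\epsilon$, we also have $\one^\top v_T-m=-\one^\top(u_S-u_S^\circ)+o_P(\epsilon\sqrt k)$. Using \eqref{tn}, \eqref{tilt} and $\tau\sqrt k\le\sqrt n$,
$$g\,\one^\top v_T-mt=-t\,\one^\top(u_S-u_S^\circ)+o_P(\epsilon\sqrt n)$$
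in Euclidean norm.

Substitute these relations into $d=\mu(\one^\top u)\one+\sigma X_S(u_S-u_S^\circ)+\sigma Xv-\sigma mt$. We find that
$$\|d-Rb\|\le\big(CL^{-1/2}+o_P(1)\big)\epsilon\sqrt n,\qquad b=\big(\mu\one^\top u,\ \sigma(u_S-u_S^\circ),\ \sigma v_{T_1},\ \sigma v_{T_2}\big).$$
By \eqref{sb} and the triangle inequality,
$$\sqrt{c_0n}\,\min(c_0\|b\|,\epsilon)\le\Big(\sum_i\min(d_i^2,\epsilon^2)\Big)^{1/2}+\|d-Rb\|.$$
For large $L$ this forces $\|b\|\le(CL^{-1/2}+o_P(1))\epsilon$. Adding the bounds on $v'$ and $v''$ gives the same estimate for $\|u-u^\circ\|+|\one^\top u|$. As $L$ is arbitrary, the lemma follows. $\square$

\end{document}
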